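# Coordinating a Known Population via Item Prices

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner sells $m$ resources to $T$ quasilinear buyers with arbitrary valuations over bundles. She knows the population but not the order of arrival, and she posts one vector of item prices before each buyer appears. If she could identify buyers on arrival, she would attain the first best. Her regret therefore measures only the cost of coordinating through prices.

Suppose she learns who each buyer was after the purchase. We give a deterministic mechanism, *Face-Locking Prices* (`FLP`), that changes its prices at most $m$ times and tolerates adversarial arrivals and tie-breaking. If bundles are sets of at most $d$ resources and each resource has at least $B$ units, `FLP` loses an $O(\sqrt d\log(2m/d)/B)$ fraction of first-best welfare. For sets of unrestricted size the loss is $O(\sqrt m/B)$, which we prove is optimal up to a constant when $m\ge 8$ and $B\ge m/2$. With fewer than $m$ price changes, regret can be linear in $T$.

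Suppose instead that she observes only sales. For fixed $m$ and bounded bundles and values, we determine the worst-case regret up to logarithmic factors. It is $T^{1/3}$ in random order, $T^{1/2}$ in an unknown fixed order, and $T$ when the order reacts to prices. These results concern what prices can achieve; we do not bound running time.

## 1 Introduction

Market-clearing prices usually leave some buyers indifferent, and the market clears only if those buyers break ties in a coordinated way. When buyers shop one after another and nobody directs them, the only instrument of coordination is the next price. We ask how much welfare this instrument can secure when preferences over bundles are unrestricted.

We study a planner who knows the valuation of every member of a finite population but does not know who will come next. A computing center with a fixed roster of clients is an example. Valuations may contain any mix of substitutes and complements, and no two buyers need be alike. The planner posts anonymous linear prices and cannot tell a buyer which of her favorite bundles to take.

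### 1.1 Isolating the implementability gap

Kerimov and Qian (2026) use the term *implementability gap* for the difference between what a type-observing policy achieves and what posted prices achieve. They obtain constant regret for online packing and matching with independent arrivals from finitely many types. Their mechanism takes prices from a regularized fluid problem and adds a payment adjustment over lotteries. Their packing bound grows with the number of types and with the inverse probabilities of rare types.

With independent arrivals, regret mixes two losses: the planner does not know total demand, and she cannot steer individual buyers. Fixing the population removes the first loss. A type-observing planner then has zero regret in every arrival order, so any regret is an implementability gap. This lets us seek bounds that hold uniformly over all populations.

### 1.2 Why a fixed price fails: marginal buyers

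The following market, denoted $\mathsf M(n,k)$, is used throughout. There are $n+k$ units of one resource, and each buyer wants one unit. There are $n$ *high* buyers with value 3, $2k$ *marginal* buyers with value 2, and $n$ *low* buyers with value 1. The first best is $3n+2k$.

Suppose $N_H,N_M,N_L$ buyers of the three types are served and $e$ units go unsold. Then $N_M-k=(n-N_H)-N_L-e$, and so

$$\text{welfare loss}=(n-N_H)+N_L+2e\ \ge\ |N_M-k|. \tag{1}$$

Half of the marginal buyers should be served, but a fixed price treats them all alike.

If the planner learns each buyer's type after the purchase, one price change solves the problem. She charges slightly less than 2 until $k$ marginal buyers have bought, and slightly more afterward. With many resources there is no such simple count, because a price change that corrects one group of buyers moves others as well. If she sees only sales, even the one-resource count is unavailable. This leads to our question:

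> *How closely can item prices alone clear an arbitrary market, and how does the answer depend on what the planner observes?*

### 1.3 Mechanisms and contributions

Our first result concerns *exit feedback*, under which a buyer's identity is revealed after her purchase. Suppose bundles are sets of at most $d$ resources. `FLP` keeps the total consumption of every resource within

$$6\sqrt d\,\log_2(16m/d)$$

units of its fluid target (Theorem 1). This holds even if an adversary sees each price before choosing the next buyer and breaking her ties. The bound does not depend on the number of buyers or their valuations. The prices change at most $m$ times, by arbitrarily small amounts.

For $d=m$ the bound is $24\sqrt m$. This is the order in Spencer's (1985) discrepancy theorem, which is the best possible for rounding a fractional allocation centrally. We show that the resulting welfare loss $O(\sqrt m/B)$ is optimal for prices when $m\ge8$ and $B\ge m/2$, even in markets that have an exact Walrasian equilibrium (Proposition 2). The number of price changes is also optimal (Proposition 3).

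Our second result concerns *sales feedback*, under which types are never revealed (Theorem 2). The table gives worst-case regret for fixed $m$ and bounded bundles and values.

| Feedback | Random order | Fixed order | Adaptive order |
|---|---|---|---|
| Exit | $O(1)$ | $O(1)$ | $O(1)$ |
| Sales | $\widetilde\Theta(T^{1/3})$ | $\widetilde\Theta(T^{1/2})$ | $\Theta(T)$ |

The exponent $1/3$ comes from a tradeoff. If there are $k$ marginal buyers, randomizing the price creates an error of order $\sqrt k$. Steering those buyers from observed sales leaves an error of order $T/k$. The hardest markets have $k\approx T^{2/3}$.

### 1.4 Other related work

**Prices and tie-breaking.** Hsu et al. (2016) show that over-demand at minimal Walrasian prices can be linear in the number of buyers. They bound it by one for generic unit-demand and matroid-based valuations. Paes Leme and Wong (2020) study prices that eliminate ties under gross substitutes. We assume neither genericity nor substitutability.

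**Dynamic pricing for known buyers.** Our model with exit feedback and adaptive order is that of Cohen-Addad et al. (2016), with multiple units of each resource. Theirs is the closest earlier work. They attain the first best for unit-demand buyers and show that this is impossible for coverage valuations. For general valuations they guarantee half of the first best using bundle prices. Berger et al. (2020) and Ezra et al. (2017) treat further special classes. We know of no earlier guarantee in this model, for arbitrary valuations, whose loss decays as $1/B$.

**Uncertain populations.** For unrestricted type distributions, price-based algorithms lose a fraction of order $1/\sqrt B$, up to logarithmic or dimension-dependent factors (Agrawal et al. 2014, Devanur et al. 2019, Chawla et al. 2025). With finitely many observable types, constant regret is possible (Vera and Banerjee 2021). These papers and Kerimov and Qian (2026) assume less knowledge of demand than we do, so our results do not subsume theirs.

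**Centralized rounding.** Starr (1969) and Nguyen et al. (2016) obtain approximate equilibria by assigning bundles to indifferent buyers. Discrepancy theory gives sharp tools for such assignments (Beck and Fiala 1981, Spencer 1985, Banaszczyk 1998). Guo et al. (2026) recently proved the Komlós conjecture, which gives error $O(\sqrt d)$ for binary choices. All of these results let a coordinator dictate each choice.

Our proof borrows three ideas. Charging movement to orthogonal directions that are then discarded appears in Babai (1986) and in the Gram–Schmidt walk (Bansal et al. 2019). Regularized potentials for Spencer's theorem appear in Pesenti and Vladu (2023). Doubling the weights of troublesome constraints is used by Clarkson (1995), among others. Using regularization to design prices follows Kerimov and Qian (2026).

**Notation.** We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$, applied componentwise to vectors. Sums of sets are Minkowski sums. Faces of a polytope are nonempty and include the polytope itself. For a polytope $G$, let $U_G$ be the linear space parallel to its affine hull.

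## 2 Model

There are $T$ periods, numbered $t=T,\dots,1$ by the number of buyers yet to be served.

### 2.1 Model primitives

**Resources and bundles.** The initial inventory is a positive integer vector $\mathbf b\in\mathbb Z^m$, and $B\triangleq\min_i b_i$. Bundles belong to a set $\mathcal S\subseteq\{0,1,\dots,q\}^m$ that contains $\mathbf 0$. Each bundle has at most $d$ nonzero entries, where $1\le d\le m$. When $q=1$, bundles are sets of resources.

**Buyers.** Buyer $j\in[T]$ has a valuation $v_j:\mathcal S\to[0,v_{\max}]\cup\{-\infty\}$ with $v_j(\mathbf 0)=0$. The value $-\infty$ marks a bundle she will not accept. The planner knows $v_1,\dots,v_T$, and each buyer arrives exactly once. Let $j_t$ be the buyer in period $t$, and let $R_t\triangleq\{j_t,\dots,j_1\}$.

### 2.2 Item-price mechanisms

**Definition 1 (Item-price mechanism).** In period $t$ the planner posts $\boldsymbol\lambda_t\in\mathbb R^m_+$, possibly at random, based on her past observations. Buyer $j_t$ then takes a bundle maximizing $v_{j_t}(\mathbf x)-\boldsymbol\lambda_t^\top\mathbf x$ among those that fit the remaining inventory. Ties are broken adversarially. Under *sales feedback* the planner observes the bundle taken. Under *exit feedback* she also observes $j_t$ after the purchase.

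**Definition 2 (Arrival orders).** A *random* order is a uniform permutation of the buyers. A *fixed* order is chosen in advance by an adversary. In an *adaptive* order, the adversary chooses $j_t$ after seeing $\boldsymbol\lambda_t$ and the history.

### 2.3 Optimality criterion

Let $\mathrm{OPT}$ be the maximum of $\sum_jv_j(\mathbf x_j)$ subject to $\sum_j\mathbf x_j\le\mathbf b$. Let $\mathrm{SW}$ be the total value of the bundles purchased. The regret $\mathrm{Reg}$ is $\mathrm{OPT}-\mathbb E[\mathrm{SW}]$, evaluated against the worst permitted adversary.

The *fluid problem* assigns each buyer a lottery over the bundles she accepts:

$$F(\mathbf c)\triangleq\max\Big\{\sum_j\mathbb E[v_j(\mathbf x_j)]:\ \sum_j\mathbb E[\mathbf x_j]\le\mathbf c\Big\}.$$

Clearly $F(\mathbf b)\ge\mathrm{OPT}$.

### 2.4 Demand polytopes

Define buyer $j$'s demand set and the demand polytope of a group $R$ by

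$$\mathcal D_j(\boldsymbol\lambda)\triangleq\arg\max_{\mathbf x\in\mathcal S}\{v_j(\mathbf x)-\boldsymbol\lambda^\top\mathbf x\},\qquad Z_R(\boldsymbol\lambda)\triangleq\sum_{j\in R}\operatorname{conv}\mathcal D_j(\boldsymbol\lambda).$$

In an *unrationed run* of a mechanism, each buyer ignores the inventory and takes some bundle in $\mathcal D_{j_t}(\boldsymbol\lambda_t)$. We analyze unrationed runs first and then show that they respect the inventory. Both of our mechanisms rest on two facts.

**Lemma 1 (Perturbations select faces).** *Let $\boldsymbol\lambda$ be strictly positive and let $G$ be a face of $Z_R(\boldsymbol\lambda)$. There are strictly positive prices $\boldsymbol\lambda'$, arbitrarily close to $\boldsymbol\lambda$, such that $Z_R(\boldsymbol\lambda')=G$ and $\mathcal D_j(\boldsymbol\lambda')\subseteq\mathcal D_j(\boldsymbol\lambda)$ for all $j$.*

*Proof of Lemma 1.* Choose $\boldsymbol\theta$ so that $G$ is the set of minimizers of $\boldsymbol\theta^\top\mathbf z$ over $Z_R(\boldsymbol\lambda)$. Since $\mathcal S$ is finite, for small $\delta>0$ each set $\mathcal D_j(\boldsymbol\lambda+\delta\boldsymbol\theta)$ consists of the minimizers of $\boldsymbol\theta^\top\mathbf x$ over $\mathcal D_j(\boldsymbol\lambda)$. The minimizers over a Minkowski sum are the sums of minimizers over its summands. □

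**Lemma 2 (Approximate clearing gives approximate efficiency).** *For every $\Delta\ge0$ there are strictly positive prices $\boldsymbol\lambda^*$ and a target $\bar{\mathbf b}\in Z_{[T]}(\boldsymbol\lambda^*)$ with the following property. If $\mathbf x_j\in\mathcal D_j(\boldsymbol\lambda^*)$ for all $j$ and $\|\sum_j\mathbf x_j-\bar{\mathbf b}\|_\infty\le\Delta$, then $\sum_j\mathbf x_j\le\mathbf b$ and*

$$\sum_jv_j(\mathbf x_j)\ \ge\ \max\Big\{\Big(1-\frac{2\Delta}B\Big)\mathrm{OPT},\ \ \mathrm{OPT}-2m\Delta v_{\max}\Big\}. \tag{2}$$

*Proof of Lemma 2.* Let $\mathbf c=(\mathbf b-\Delta\mathbf 1)^+$ and $\mathbf c'=(\mathbf b-2\Delta\mathbf 1)^+$. There are finitely many allocations, so we can choose $\eta>0$ such that none has welfare in $[F(\mathbf c')-\eta\|\mathbf b\|_1,\,F(\mathbf c'))$.

Solve the fluid problem with capacity $\mathbf c$ and valuations $\tilde v_j(\mathbf x)=v_j(\mathbf x)-\eta\mathbf 1^\top\mathbf x$. Let $\bar{\mathbf b}\le\mathbf c$ be the expected consumption of an optimal solution. Let $\boldsymbol\mu\ge\mathbf 0$ minimize the dual objective

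$$\boldsymbol\mu^\top\mathbf c+\sum_j\max_{\mathbf x}\{\tilde v_j(\mathbf x)-\boldsymbol\mu^\top\mathbf x\}.$$

If $c_i=0$, this objective is nonincreasing in $\mu_i$, so we may take $\mu_i>v_{\max}$. Set $\boldsymbol\lambda^*=\boldsymbol\mu+\eta\mathbf 1$. Complementary slackness gives $\bar{\mathbf b}\in Z_{[T]}(\boldsymbol\lambda^*)$, and it gives $\bar b_i=c_i$ whenever $\mu_i>0$.

Write $\mathbf X=\sum_j\mathbf x_j$. If $c_i=0$, nobody demands resource $i$. Otherwise $X_i\le c_i+\Delta=b_i$. This proves feasibility. Also $X_i\ge c_i'$ whenever $\mu_i>0$. By weak duality at capacity $\mathbf c'$,

$$\sum_jv_j(\mathbf x_j)\ge\sum_j\tilde v_j(\mathbf x_j)\ge\boldsymbol\mu^\top\mathbf c'+\sum_j\max_{\mathbf x}\{\tilde v_j(\mathbf x)-\boldsymbol\mu^\top\mathbf x\}\ge F(\mathbf c')-\eta\|\mathbf b\|_1 .$$

By the choice of $\eta$, welfare is at least $F(\mathbf c')$.

Scaling a fluid solution gives $F(\mathbf c')\ge(1-2\Delta/B)F(\mathbf b)$. Because bundles are integral, the use of any one resource can be cut by $2\Delta$, or to zero, by moving at most $2\Delta$ probability mass to the null bundle. Hence $F(\mathbf c')\ge F(\mathbf b)-2m\Delta v_{\max}$. □

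## 3 Face-Locking Prices under Exit Feedback

Fix strictly positive prices $\boldsymbol\lambda^*$ and a target $\bar{\mathbf b}\in Z_{[T]}(\boldsymbol\lambda^*)$. Let $\mathbf y_t$ be total sales before period $t$, and set $\boldsymbol\lambda_{T+1}=\boldsymbol\lambda^*$. Under exit feedback the planner knows the polytope

$$W_t\triangleq\mathbf y_t+Z_{R_t}(\boldsymbol\lambda_{t+1})-\bar{\mathbf b}.$$

It contains the final imbalances that the remaining buyers could produce at the standing prices if ties could be split fractionally. Initially $\mathbf 0\in W_T$. At the end, $W_0$ is the single point $\mathbf y_0-\bar{\mathbf b}$.

### 3.1 Intuition from a regularized problem over faces

The planner tries to keep a small imbalance $\mathbf w$ inside $W_t$. One purchase moves the boundary of $W_t$ only a bounded distance, so $\mathbf w$ is safe while it lies deep inside. When the boundary comes close, she moves $\mathbf w$ onto it and uses Lemma 1 to confine all later buyers to that face. This permanently removes a dimension, so it happens at most $m$ times.

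It remains to keep these moves from accumulating on one resource. We give each resource a *level* $\ell_i\in\mathbb Z_+$ and make movement more expensive at higher levels. For $\ell\in\mathbb Z_+$ and $\boldsymbol\ell\in\mathbb Z^m_+$, define

$$h_\ell\triangleq2q\Big(\frac1d+\frac{2^\ell}m\Big)^{-1/2},\qquad r_\ell\triangleq3\sum_{k=0}^{\ell-1}h_k,\qquad\|\mathbf z\|_{\boldsymbol\ell}^2\triangleq\sum_i\frac{z_i^2}{h_{\ell_i}^2}.$$

The *exposure* of resource $i$ in a linear space $U$ is

$$\gamma_i(U,\boldsymbol\ell)\triangleq\max\{z_i^2:\ \mathbf z\in U,\ \|\mathbf z\|_{\boldsymbol\ell}\le1\}.$$

It has three properties.

- **(E1)** $\gamma_i(U,\boldsymbol\ell)\le h_{\ell_i}^2$.
- **(E2)** Exposure does not increase when $U$ shrinks or any level rises.
- **(E3)** Let $\mathbf u\in U$ be a unit vector and $U'$ its orthogonal complement in $U$, both with respect to $\|\cdot\|_{\boldsymbol\ell}$. Then $\gamma_i(U',\boldsymbol\ell)=\gamma_i(U,\boldsymbol\ell)-u_i^2$.

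The first two follow from the definition, since $h_\ell$ is decreasing. For the third, Cauchy–Schwarz shows that $\gamma_i$ is the sum of the squared $i$th coordinates of any orthonormal basis of $U$.

For a polytope $W$, the *regularized face problem* is

$$\begin{aligned}\Phi(W)\triangleq\min_{G,\mathbf w,\boldsymbol\ell}\quad&\sum_{i\in[m]}2^{\ell_i}\left[1+\frac{\big((|w_i|-r_{\ell_i})^+\big)^2+\gamma_i(U_G,\boldsymbol\ell)}{h_{\ell_i}^2}\right]\\ \text{subject to}\quad&G\text{ is a face of }W,\quad\mathbf w\in G,\quad\boldsymbol\ell\in\mathbb Z_+^m,\quad|w_i|\le r_{\ell_i+1}\ \ \forall i.\end{aligned} \tag{3}$$

If (3) is feasible, its minimum is attained: only finitely many pairs $(G,\boldsymbol\ell)$ can give an objective below a given value, and $\mathbf w$ ranges over a compact set. Call an optimal solution *minimal* if its face has the smallest dimension among optimal solutions.

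**Lemma 3 (Minimal solutions are deep).** *If $(G,\mathbf w,\boldsymbol\ell)$ is a minimal solution of (3), then $\mathbf w+\mathbf z\in G$ for every $\mathbf z\in U_G$ with $\|\mathbf z\|_{\boldsymbol\ell}\le1$.*

*Proof of Lemma 3.* We first show that

$$|w_i|<r_{\ell_i}+2h_{\ell_i}=r_{\ell_i+1}-h_{\ell_i}\qquad\text{for all }i. \tag{4}$$

If (4) fails, the $i$th term of the objective is at least $5\cdot2^{\ell_i}$. Raise $\ell_i$ by one. The solution stays feasible. Since $|w_i|\le r_{\ell_i+1}$, the positive part in the new $i$th term vanishes, so by (E1) that term is at most $2\cdot2^{\ell_i+1}$. By (E2) no other term increases. This contradicts optimality.

The lemma is trivial if $G$ is a point, so assume otherwise. The point $\mathbf w$ lies in the relative interior of $G$. If it did not, (E2) would let us replace $G$ by a proper face, contradicting minimality. By (4) the bounds on $|w_i|$ are slack. The objective is differentiable in $\mathbf w$, so its derivative vanishes along every direction in $U_G$.

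Let $\mathbf w+s\mathbf u$, with $\|\mathbf u\|_{\boldsymbol\ell}=1$ and $s>0$, be a nearest point of the relative boundary of $G$ in the norm $\|\cdot\|_{\boldsymbol\ell}$. Suppose that $s\le1$. Within the affine hull of $G$, take a hyperplane supporting $G$ at this point. It also supports the ball of radius $s$ about $\mathbf w$, so it is orthogonal to $\mathbf u$. It cuts out a proper face $G'$ containing $\mathbf w+s\mathbf u$. By (E2) and (E3),

$$\gamma_i(U_{G'},\boldsymbol\ell)\le\gamma_i(U_G,\boldsymbol\ell)-u_i^2 .$$

Since $|su_i|\le h_{\ell_i}$, (4) shows that $(G',\mathbf w+s\mathbf u,\boldsymbol\ell)$ is feasible.

For $r\ge0$, the function $f(x)=((|x|-r)^+)^2$ satisfies $f(x+\delta)\le f(x)+f'(x)\delta+\delta^2$. The first-order terms in the objective sum to zero, so the objective increases by at most

$$\sum_i2^{\ell_i}\,\frac{s^2u_i^2-u_i^2}{h_{\ell_i}^2}\le0 .$$

We have found an optimal solution on a face of lower dimension, which is a contradiction. Hence $s>1$. □

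### 3.2 The Face-Locking Prices mechanism

**Mechanism 1** `FLP`, with inputs $\boldsymbol\lambda^*$, $\bar{\mathbf b}$ and $\epsilon>0$

> **for** $t=T,\dots,1$ **do**
> 1. Find a minimal solution $(G_t,\mathbf w_t,\boldsymbol\ell_t)$ of (3) for $W_t$.
> 2. If $G_t=W_t$, keep $\boldsymbol\lambda_t=\boldsymbol\lambda_{t+1}$. Otherwise use Lemma 1 to change each price by at most $\epsilon/m$, so that $\mathbf y_t+Z_{R_t}(\boldsymbol\lambda_t)-\bar{\mathbf b}=G_t$.
> 3. Post $\boldsymbol\lambda_t$. Record the purchase and the identity of the departing buyer.
>
> **end for**

**Theorem 1 (Coordination under exit feedback).** *Let*

$$\Delta\triangleq6q\sqrt d\,\log_2(16m/d).$$

*Under exit feedback, the following hold for every known population, every adaptive order and every tie-breaking.*

*(a) Take any strictly positive $\boldsymbol\lambda^*$ and any $\bar{\mathbf b}\in Z_{[T]}(\boldsymbol\lambda^*)$. In every unrationed run, `FLP` changes its price vector at most $m$ times and keeps each price within $\epsilon$ of its value in $\boldsymbol\lambda^*$. Each buyer $j$ takes a bundle in $\mathcal D_j(\boldsymbol\lambda^*)$, and $\|\mathbf y_0-\bar{\mathbf b}\|_\infty\le\Delta$.*

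*(b) With $(\boldsymbol\lambda^*,\bar{\mathbf b})$ from Lemma 2, no buyer is ever rationed, and*

$$\mathrm{SW}\ge\Big(1-\frac{2\Delta}B\Big)\mathrm{OPT},\qquad\mathrm{Reg}\le2m\Delta v_{\max}.$$

*In particular, if $q=1$, then $\mathrm{SW}\ge(1-48\sqrt m/B)\,\mathrm{OPT}$ is attainable with no restriction on bundle size.*

### 3.3 Analysis

The analysis shows that no purchase can raise the value of (3).

**Proposition 1 (The regularized value stays bounded).** *In every unrationed run, (3) is feasible for $W_t$ and $\Phi(W_t)\le2m$ for $t=T,\dots,0$. Moreover, $W_{t-1}\subseteq G_t\subseteq W_t$ for $t\ge1$.*

*Proof of Proposition 1.* The triple $(W_T,\mathbf 0,\mathbf 0)$ is feasible, and by (E1) its objective is at most $2m$.

Suppose $\Phi(W_t)\le2m$, and write $(G,\mathbf w,\boldsymbol\ell)$ for the solution chosen in period $t$. Then $\sum_i2^{\ell_i}\le2m$. A difference $\mathbf a$ of two bundles has at most $2d$ nonzero entries, each of magnitude at most $q$. Therefore

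$$\|\mathbf a\|_{\boldsymbol\ell}^2=\sum_i\frac{a_i^2}{4q^2}\Big(\frac1d+\frac{2^{\ell_i}}m\Big)\le\frac{2d}{4d}+\frac{2m}{4m}=1. \tag{5}$$

Let buyer $j$ arrive and take $\mathbf x\in\mathcal D_j(\boldsymbol\lambda_t)$. Put $K=\operatorname{conv}\mathcal D_j(\boldsymbol\lambda_t)-\mathbf x$. Step 2 of the mechanism gives

$$G=W_{t-1}+K.$$

Since $\mathbf 0\in K$, we have $W_{t-1}\subseteq G$ and $K\subseteq U_G$. By (5) and Lemma 3, $\mathbf w+K\subseteq W_{t-1}+K$.

The cancellation law for convex sets now gives $\mathbf w\in W_{t-1}$. Indeed, for every $\boldsymbol\theta$, maximize $\boldsymbol\theta^\top\mathbf z$ over both sides of the inclusion and subtract the maximum over $K$. This yields $\boldsymbol\theta^\top\mathbf w\le\max_{\mathbf z\in W_{t-1}}\boldsymbol\theta^\top\mathbf z$.

Thus $(W_{t-1},\mathbf w,\boldsymbol\ell)$ is feasible for the next problem. By (E2) its objective is at most $\Phi(W_t)$. □

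*Proof of Theorem 1.* The dimension of $W_t$ never increases, and it falls whenever the price changes. So there are at most $m$ changes, of total size at most $\epsilon$. By Lemma 1, demand sets only shrink.

Since (3) is feasible for $W_0=\{\mathbf y_0-\bar{\mathbf b}\}$, we have $\|\mathbf y_0-\bar{\mathbf b}\|_\infty\le3\sum_{k\ge0}h_k$. Let $\kappa=\log_2(m/d)$. Then $h_k\le2q\sqrt d\min\{1,2^{(\kappa-k)/2}\}$. Comparing the sum with an integral gives

$$3\sum_{k\ge0}h_k\le6q\sqrt d\,\Big(1+\kappa+\frac2{\ln2}\Big)\le\Delta .$$

This proves (a).

For (b), Lemma 2 shows that every complete unrationed run consumes at most $\mathbf b$. Every partial run can be completed, and bundles are nonnegative. Hence, at every history, all bundles in $\mathcal D_{j_t}(\boldsymbol\lambda_t)$ fit the inventory. Actual runs are therefore unrationed runs, and (2) applies. The last statement is the case $d=m$. □

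**Remark 1.** Part (a) contains Spencer's $O(\sqrt m)$ bound for a 0–1 matrix with $m$ rows. Make buyer $j$ indifferent between $\mathbf 0$ and column $j$, and let $\bar{\mathbf b}$ be half the sum of the columns. Theorem 1 shows that this order is attainable even when an adversary orders the columns and each sign is set by a linear threshold announced beforehand.

### 3.4 Lower bounds

**Proposition 2 (Welfare).** *Let $q=1$, $8\le d\le m$ and $B\ge d/2$. There is a market with $B$ units of each resource and an exact Walrasian equilibrium in which, against any item-price mechanism with exit feedback, an adaptive adversary forces*

$$\mathrm{SW}\le\Big(1-\frac{\sqrt d}{6B}\Big)\mathrm{OPT}.$$

*Proof of Proposition 2.* Let $k$ be the largest power of two with $4k\le d$. Then $k\ge2$, $k>d/8$ and $B\ge2k$. Let $H$ be a $k\times k$ Hadamard matrix. We use $4k$ resources, labeled $(i,\beta,\varsigma)\in[k]\times\{1,2\}\times\{\pm1\}$. For $r\in[k]$ and $\mathbf s\in\{\pm1\}^2$, define the bundle

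$$\mathbf x_r(\mathbf s)=\{(i,\beta,s_\beta H_{ir}):\ i\in[k],\ \beta\in\{1,2\}\}.$$

Every buyer values each nonnull bundle she accepts at 1. For each $r$ there is a pair of buyers:

- $A_r$ accepts $\mathbf x_r(+,+)$ and $\mathbf x_r(-,-)$.
- $A'_r$ accepts $\mathbf x_r(-,-)$, $\mathbf x_r(+,-)$ and $\mathbf x_r(-,+)$.

Another $B-k$ buyers accept only the set of all $4k$ resources. Giving $\mathbf x_r(+,+)$ to $A_r$ and $\mathbf x_r(-,-)$ to $A'_r$ allows everyone to be served. So $\mathrm{OPT}=B+k\le3B/2$, and zero prices support this allocation. It is the only way to serve both members of a pair with sign vectors that cancel.

The adversary sends the pairs first, one pair at a time. Since $B\ge2k$, none of these buyers is rationed. When pair $r$ is due, the posted price of $\mathbf x_r(\mathbf s)$ has the form $\theta_0+\theta_1s_1+\theta_2s_2$.

- If $\theta_1+\theta_2\ge0$, the adversary sends $A_r$ first. She has a best response other than $\mathbf x_r(+,+)$ and takes it.
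- Otherwise some $\theta_\beta$ is negative, and the adversary sends $A'_r$ first. She does not take $\mathbf x_r(-,-)$.

Let $\mathbf s^r$ be the sum of the sign vectors bought by pair $r$. If both members are served, $\mathbf s^r$ is nonzero with even entries, so $\|\mathbf s^r\|_2^2\ge4$.

Let $u$ be the number of paired buyers left unserved. For some $\beta$, the vector $\mathbf z=(s^r_\beta)_{r\in[k]}$ satisfies $\|\mathbf z\|_2^2\ge2(k-u)^+$. The pairs consume $\frac12(2k-u+\varsigma(H\mathbf z)_i)$ units of resource $(i,\beta,\varsigma)$. Since $\|H\mathbf z\|_\infty\ge\|\mathbf z\|_2$, they consume at least $k-u/2+\sqrt{(k-u)^+/2}$ units of some resource. Each unit beyond $k$ displaces one of the last $B-k$ buyers. The welfare loss is therefore at least

$$\frac u2+\sqrt{\frac{(k-u)^+}2}\ \ge\ \sqrt{\frac k2}\ \ge\ \frac{\sqrt d}4 .$$

For the first inequality, the left side is concave on $[0,k]$ and increasing afterward, so it suffices to check $u=0$ and $u=k$. Dividing by $3B/2$ completes the proof. □

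**Proposition 3 (Price changes).** *If $4m$ divides $T$, there are a market with $d=q=1$ and values in $\{1,2,3\}$, and a fixed order, in which every mechanism that changes its price vector fewer than $m$ times has regret at least $T/(4m)$.*

*Proof of Proposition 3.* Take $m$ disjoint copies of $\mathsf M(k,k)$ with $k=T/(4m)$, and let indifferent buyers buy. Send the marginal buyers first, in $m$ consecutive blocks, one for each resource. The price is constant within some block. All or none of that block is served, and (1) gives a loss of at least $k$. □

## 4 Coordination under Sales Feedback

We now assume that the planner never learns a type, as in Kerimov and Qian (2026). She can no longer compute $W_t$. In this section $T\ge3$, $L\triangleq\ln T$, and $C$ denotes constants that depend only on $m$ and $q$. The Euclidean diameter of $\operatorname{conv}\mathcal S$ is at most $D\triangleq q\sqrt m$.

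### 4.1 A mechanism that steers only along wide axes

Fix strictly positive $\boldsymbol\lambda^*$ and $\bar{\mathbf b}\in Z\triangleq Z_{[T]}(\boldsymbol\lambda^*)$. Lemma 1, applied to a vertex of $Z$, gives prices $\boldsymbol\lambda$ at which every buyer demands a unique bundle $\mathbf x_j(\boldsymbol\lambda)\in\mathcal D_j(\boldsymbol\lambda^*)$. Mixing over vertices, every $\mathbf z\in Z$ is *implemented* by a price lottery $\pi$, meaning that $\sum_j\mathbb E_\pi[\mathbf x_j(\boldsymbol\lambda)]=\mathbf z$.

The planner's room to shift expected demand in both directions is measured by

$$\mathcal M\triangleq(Z-\bar{\mathbf b})\cap(\bar{\mathbf b}-Z),$$

a translate of the Macbeath (1952) region of $Z$ at $\bar{\mathbf b}$. By John's (1948) theorem, applied in the span of this symmetric convex set, there is a centered ellipsoid $\mathcal E$ with $\mathcal E\subseteq\mathcal M\subseteq\sqrt m\,\mathcal E$. Hence there are an orthonormal basis $\mathbf u_1,\dots,\mathbf u_m$ of $\mathbb R^m$ and widths $\rho_i\ge0$ such that

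$$\pm\rho_i\mathbf u_i\in\mathcal M,\qquad|\mathbf u_i^\top\mathbf z|\le\sqrt m\,\rho_i\quad\text{for all }\mathbf z\in\mathcal M .$$

Let $\pi_i^\pm$ implement $\bar{\mathbf b}\pm\rho_i\mathbf u_i$. For $\boldsymbol\alpha\in\{-1,0,1\}^m$ define

$$\pi_{\boldsymbol\alpha}\triangleq\frac1m\sum_i\Big(\frac{1+\alpha_i}2\pi_i^++\frac{1-\alpha_i}2\pi_i^-\Big).$$

This lottery implements $\bar{\mathbf b}+\frac1m\sum_i\alpha_i\rho_i\mathbf u_i$, and $\pi_{\boldsymbol\alpha}\le2\pi_{\mathbf 0}$ as measures. Call axis $i$ *wide* if $\rho_i\ge T^{2/3}$, and *narrow* otherwise.

**Mechanism 2** Wide-axis steering

> **for** $t=T,\dots,1$ **do**
> 1. Compute the sales surplus $\mathbf S_t=\mathbf y_t-(T-t)\bar{\mathbf b}/T$.
> 2. Set $\alpha_{t,i}=-\operatorname{sign}(\mathbf u_i^\top\mathbf S_t)$ on wide axes and $\alpha_{t,i}=0$ on narrow axes.
> 3. Draw $\boldsymbol\lambda_t\sim\pi_{\boldsymbol\alpha_t}$ and post it.
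>
> **end for**

**Theorem 2 (Regret under sales feedback).**

*(a) For every known population, there is a randomized item-price mechanism with $\mathrm{Reg}\le Cv_{\max}T^{1/3}\ln T$ in random order. There is also one with $\mathrm{Reg}\le Cv_{\max}\sqrt{T\ln T}$ in every fixed order.*

*(b) There is an absolute constant $c>0$ such that the following holds for all large $T$ divisible by 6. For each arrival model, some one-resource market with values in $\{1,2,3\}$ forces every item-price mechanism with sales feedback to have regret at least $cT^{1/3}$ (random order), $c\sqrt T$ (fixed order), or $T/12$ (adaptive order).*

### 4.2 Upper bounds

The first step shows that random prices create little noise in directions where the planner has little room to steer.

**Lemma 4 (Noise is bounded by width).** *Let $\bar{\mathbf x}_j=\mathbb E_{\pi_{\mathbf 0}}[\mathbf x_j]$. For every $i$,*

$$\sum_j\mathbb E_{\pi_{\mathbf 0}}\big[(\mathbf u_i^\top(\mathbf x_j-\bar{\mathbf x}_j))^2\big]\le D\sqrt m\,\rho_i .$$

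*Proof of Lemma 4.* Put $g_j=\mathbf u_i^\top(\mathbf x_j-\bar{\mathbf x}_j)$. The weights $1\pm g_j/D$ are nonnegative with mean one. Reweighting buyer $j$'s lottery by them shows that $\bar{\mathbf x}_j\pm\mathbb E[g_j\mathbf x_j]/D\in\operatorname{conv}\mathcal D_j(\boldsymbol\lambda^*)$. Summing over $j$ gives $\mathbf z\triangleq\sum_j\mathbb E[g_j\mathbf x_j]/D\in\mathcal M$. Therefore $\sum_j\mathbb E[g_j^2]=D\,\mathbf u_i^\top\mathbf z\le D\sqrt m\rho_i$. □

We use two standard inequalities.

- *Bernstein's inequality without replacement* (via Hoeffding 1963, Theorem 4). Take a finite list in $[-\beta,\beta]$ with variance at most $s^2$. The mean of a uniform $\tau$-subset differs from the list mean by at least $x$ with probability at most $2\exp(-\tau x^2/(2s^2+2\beta x))$.
- *Freedman's inequality* (Freedman 1975). Take a martingale that starts at zero and has increments bounded in magnitude by $\beta$. The probability that it ends with magnitude at least $x$ and total conditional variance at most $V$ is at most $2\exp(-x^2/(2V+2\beta x))$.

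**Lemma 5 (Concentration over the last $t$ periods).** *Consider an unrationed run of Mechanism 2 in random order. Suppose $|g_j(\boldsymbol\lambda)|\le D$ and $\frac1T\sum_j\mathbb E_{\pi_{\boldsymbol\alpha}}[g_j^2]\le s^2$ for all $\boldsymbol\alpha$. Let $\nu(\boldsymbol\alpha)=\frac1T\sum_j\mathbb E_{\pi_{\boldsymbol\alpha}}[g_j]$. With probability at least $1-C/T$,*

$$\Big|\sum_{\tau=1}^t\big(g_{j_\tau}(\boldsymbol\lambda_\tau)-\nu(\boldsymbol\alpha_\tau)\big)\Big|\le C\big(s\sqrt{tL}+L^2\big)\qquad\text{for all }t\le T .$$

*Proof of Lemma 5.* The set $R_\tau$ is a uniform $\tau$-subset of $[T]$. The lists $(\mathbb E_{\pi_{\boldsymbol\alpha}}g_j)_j$ and $(\mathbb E_{\pi_{\boldsymbol\alpha}}g_j^2)_j$ have variances at most $s^2$ and $D^2s^2$. Apply Bernstein's inequality and a union bound. With probability at least $1-C/T$, for all $\tau$ and all $3^m$ vectors $\boldsymbol\alpha$,

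$$\Big|\frac1\tau\sum_{j\in R_\tau}\mathbb E_{\pi_{\boldsymbol\alpha}}g_j-\nu(\boldsymbol\alpha)\Big|\le C\Big(s\sqrt{\frac L\tau}+\frac L\tau\Big),\qquad\frac1\tau\sum_{j\in R_\tau}\mathbb E_{\pi_{\boldsymbol\alpha}}g_j^2\le C\Big(s^2+\frac L\tau\Big).$$

Given all earlier prices and identities, $j_\tau$ is uniform on $R_\tau$ and independent of $\boldsymbol\lambda_\tau$. At $\boldsymbol\alpha=\boldsymbol\alpha_\tau$, the two averages are therefore the conditional mean and second moment of $g_{j_\tau}(\boldsymbol\lambda_\tau)$.

Sum over $\tau\le t$. The conditional means differ from $\sum_\tau\nu(\boldsymbol\alpha_\tau)$ by at most $C(s\sqrt{tL}+L^2)$. The conditional variances total at most $V=C(s^2t+L^2)$. Freedman's inequality with $x=C(\sqrt{VL}+L)$, followed by a union bound over $t$, controls the remaining martingale term. □

*Proof of Theorem 2(a).* Consider an unrationed run in random order. We bound $\mathbf S_0=\mathbf y_0-\bar{\mathbf b}$ along each axis. In both cases below, $\nu(\boldsymbol\alpha)=\alpha_i\rho_i/(mT)$.

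*Narrow axes.* Take $g_j=\mathbf u_i^\top(\mathbf x_j-\bar{\mathbf x}_j)$. Lemma 4 and $\pi_{\boldsymbol\alpha}\le2\pi_{\mathbf 0}$ allow $s^2=2D\sqrt m\,T^{-1/3}$. Since $\alpha_{\tau,i}=0$ throughout, Lemma 5 with $t=T$ gives

$$|\mathbf u_i^\top\mathbf S_0|\le C(T^{1/3}\sqrt L+L^2).$$

*Wide axes.* Take $g_j=\mathbf u_i^\top(\mathbf x_j-\bar{\mathbf b}/T)$ and $s=D$. Suppose $\mathbf u_i^\top\mathbf S_0>0$. Let $t\ge1$ be the smallest index with $\mathbf u_i^\top\mathbf S_t\le0$, which exists because $\mathbf S_T=\mathbf 0$. Then $\mathbf u_i^\top\mathbf S_{t-1}\le D$, and $\alpha_{\tau,i}=-1$ in each of the last $t-1$ periods. By Lemma 5,

$$\mathbf u_i^\top\mathbf S_0\le D-\frac{t-1}{mT^{1/3}}+C\big(\sqrt{(t-1)L}+L^2\big)\le CT^{1/3}L .$$

The last step maximizes over $t$ and uses $L\le3T^{1/3}$. Negative values are handled symmetrically.

Thus $\|\mathbf S_0\|_\infty\le\Delta\triangleq CT^{1/3}L$ with probability at least $1-C/T$. The constants do not depend on $(\boldsymbol\lambda^*,\bar{\mathbf b})$, so we may choose this pair from Lemma 2 for this $\Delta$. On the good event the unrationed run is feasible. Demands are unique, so it coincides with the actual run driven by the same order and random draws. Hence

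$$\mathrm{Reg}\le2m\Delta v_{\max}+(C/T)\,Tv_{\max}.$$

For a fixed order, draw prices independently from $\pi_{\mathbf 0}$. Unrationed purchases are then independent, with total mean $\bar{\mathbf b}$. Hoeffding's inequality gives $\|\mathbf S_0\|_\infty\le q\sqrt{TL}$ with probability at least $1-2m/T^2$. Apply Lemma 2 in the same way. □

### 4.3 Lower bounds

*Proof of Theorem 2(b).* We use $\mathsf M(n,k)$ with $T=2n+2k$, and let indifferent buyers buy. Call a period *cheap* if stock remains and the price is at most 2. Call it *dear* otherwise. A marginal buyer is served exactly when her period is cheap.

**Adaptive order.** Let $n=2k$, so that $T=6k$. Consider two adversaries.

- The first sends a marginal buyer in cheap periods and a low buyer in dear periods.
- The second sends a high buyer in cheap periods and a marginal buyer in dear periods.

Each continues until there have been $2k$ cheap periods or $2k$ dear periods. Under both, a sale occurs exactly in the cheap periods. So the probability $p$ that the cheap count reaches $2k$ first is the same under both. In that event the first adversary obtains $N_M=2k$. In the opposite event the second obtains $N_M=0$. By (1), regret is at least $k\max\{p,1-p\}\ge T/12$.

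**Random and fixed orders.** Call the last $k$ periods *late* and the others *early*. We treat the two models together by choosing $k$ and a distribution $\mathbb P$ over type sequences.

- For random order, $k=\lfloor T^{2/3}/100\rfloor$, and $\mathbb P$ is uniform over all arrangements of the population.
- For fixed order, $k=\lfloor T/100\rfloor$, and $\mathbb P$ is uniform over arrangements with no late marginal buyer.

Let $s=\lfloor\sqrt{k/32}\rfloor$. We show that every deterministic mechanism has expected loss at least $s/10$ under $\mathbb P$ when $T$ is large. Averaging over the mechanism's random seed then gives both bounds.

Attach a *signal* to each period. In a cheap period it says whether the buyer was low. In a dear period it says whether the buyer was high. Given the price and stock, the signal determines the sale. Earlier signals therefore determine whether each period is cheap or dear.

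Let $c_0$ be the number of late marginal buyers, and define six more counts:

| Periods | Counts |
|---|---|
| Early and cheap | $c_1$ marginal, $c_2$ high |
| Early and dear | $c_3$ marginal, $c_4$ low |
| Late | $c_5$ high, $c_6$ low |

*Step 1: the signals do not pin down $c_1$.* Condition on the early signals and on $c_0$. This fixes each row total. It also fixes $c_1+c_3$, $c_2+c_5$ and $c_4+c_6$, because the population is known. Thus $c_1$ determines all six counts. Raising it by one changes them by $(+1,-1,-1,+1,+1,-1)$.

All consistent sequences are equally likely. Counting the arrangements within each row shows that the conditional probability $p(c_1)$ is proportional to $1/\prod_{i=1}^6c_i!$. If all six counts are at least $k/4$, then

$$\frac{p(c_1+s)\,p(c_1-s)}{p(c_1)^2}=\prod_{i=1}^6\prod_{a=1}^s\Big(1-\frac s{c_i+a}\Big)\ge1-\sum_{i=1}^6\frac{s^2}{c_i}\ge\frac14 .$$

It follows that $p(c_1+s)+p(c_1-s)\ge p(c_1)$.

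Let $E$ be the event that $|c_1-k|<s/2$ and all six counts are at least $k/4$. The values of $c_1$ allowed by $E$ and their two translates by $\pm s$ form three disjoint sets. Hence $\mathbb P(E)\le1/2$.

*Step 2: the other counts are large.* Let $E'$ be the event that at least one of the following holds:

- $c_1\ge k/2$ and $c_2<k/4$;
- $c_3\ge k/2$ and $c_4<k/4$;
- $\min\{c_5,c_6\}<k/4$.

We compare $\mathbb P$ with a product measure $\mathbb Q$, extending the mechanism arbitrarily to new histories. Let $T'\in\{T,T-k\}$ be the number of periods that may hold a marginal buyer. Under $\mathbb Q$, each such period holds one independently with probability $2k/T'\le1/40$. Every other buyer is high or low according to a fair coin.

The measure $\mathbb P$ is $\mathbb Q$ conditioned on the population totals. A binomial distribution with integer mean has its mode there, so these totals have $\mathbb Q$-probability at least $(T+1)^{-2}$.

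Under $\mathbb Q$, each successive non-low buyer in an early cheap period is marginal with conditional probability at most $1/20$. The first case of $E'$ requires at least half of the first $\lceil k/2\rceil$ such buyers to be marginal. By Hoeffding's inequality this has probability $e^{-\Omega(k)}$. The second case is symmetric. The third also has probability $e^{-\Omega(k)}$, since $c_5$ and $c_6$ are binomial with means at least $0.48k$. Therefore

$$\mathbb P(E')\le(T+1)^2e^{-\Omega(k)}=o(1).$$

*Step 3: too few marginal buyers remain to correct the error.* In the fixed-order case, $c_0=0$. In the random-order case $\mathbb E[c_0]=2k^2/T$, so for large $T$ Markov's inequality gives

$$\mathbb P(c_0>s/4)\le\frac{8k^2}{Ts}\le0.05 .$$

Suppose the loss is below $s/4$ and $c_0\le s/4$. Since $c_1\le N_M\le c_1+c_0$, (1) gives $|c_1-k|<s/2$. Both $c_1$ and $c_3=2k-c_0-c_1$ are then at least $k/2$, so $E$ or $E'$ occurs.

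The loss is therefore below $s/4$ with probability at most $0.55+o(1)$. Its expectation is at least $s/10$ for large $T$. Finally, $s$ has order $T^{1/3}$ in the random-order case and $T^{1/2}$ in the fixed-order case. □

## 5 Final Remarks

For a known population with fixed $m$ and bounded bundles and values, hiding a buyer's type until just after her purchase costs only a constant. Hiding it permanently can cost a power of $T$. Exit feedback need not conflict with incentives in this model: a buyer who is asked her type after paying gains nothing by misreporting it.

**Future work.** When $d$ is much smaller than $m$, Theorem 1 and Proposition 2 differ by a factor of order $\log(m/d)$. We do not know whether prices can match the $O(\sqrt d)$ centralized bound of Guo et al. (2026). Problem (3) ranges over all faces of a polytope, and we have not given a polynomial-time implementation. It would also be useful to know how these guarantees degrade when the population is only approximately known.
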